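# Exact Random Variate Generation for Convex Unimodal Orthomonotone Densities

Claude

*Autonomous unpublished manuscript*

A density on the unit cube of $\mathbb R^d$ is orthomonotone if it is nonincreasing in each argument, and convex unimodal if its upper level sets are convex. We give a generator for all normalized densities $f$ that have both properties and can be evaluated pointwise. Its output has density exactly $f$. It uses $d(d+\log f(0))$ evaluations on average, up to factors polylogarithmic in $d+\log f(0)$. Neither smoothness nor log-concavity is assumed. We also show that when $\log B$ exceeds a fixed multiple of $d$, every generator for the members of this class with $f(0)\le B$ needs on the order of $d\log B/(\log\log B)^6$ evaluations, even if a total variation error of $1/4$ is allowed. In that range, the complexity is therefore $d\log B$ up to logarithmic factors.

Categories and Subject Descriptors: G.3 [**Mathematics of Computing**]: Probability and Statistics

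General Terms: Algorithms, Theory

Additional Key Words and Phrases: Bernoulli factory, black box methods, convex unimodality, lower bounds, perfect simulation

## 1. INTRODUCTION

A density $f$ on $[0,1]^d$ is orthomonotone if $f(x)\ge f(y)$ whenever $x\le y$ componentwise. It is convex unimodal if every set $\{f\ge t\}$ is convex [Dharmadhikari and Joag-dev 1988]. Let $\mathcal F(d,B)$ be the class of densities that have both properties and satisfy $f(0)\le B$. Subject to this bound, the class contains:

(A) all log-concave orthomonotone densities;

(B) all densities $\psi(\|x\|)$, where the norm is monotone and $\psi$ is any nonincreasing function, such as truncated multivariate $t$ and Pareto densities;

(C) all mixtures of uniform densities on nested polytopes $\{x\in[0,1]^d: Ax\le b\}$ with $A\ge0$.

Devroye [1997] gave a universal rejection algorithm for orthomonotone densities on the cube. It takes $\sum_{i=0}^d(\log f(0))^i/i!$ iterations on average. Since $f(0)$ is typically exponential in $d$, so is this number. He asked for exact methods that remain usable in high dimension, suggested that they should be adaptive, and left convex unimodality as a subject for later work. We give such a method for $\mathcal F(d,B)$ and show that it is nearly optimal.

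Class (C) shows where the difficulty lies. The mass may be divided among many bodies of exponentially different sizes and unrelated shapes. A local Markov chain does not move between them, and a generator must in effect compare their volumes. These volumes can only be estimated, yet the output has to be exact.

## 2. EARLIER WORK

In one dimension, black box generators for monotone densities are classical [Devroye 1986]. Chewi et al. [2022] determined the complexity of rejection sampling for monotone distributions on a finite interval.

In high dimension, most polynomial bounds concern approximate sampling from log-concave densities. For example, Kook and Vempala [2025] use about $d^{2.75}$ evaluations from a cold start in near-isotropic position, and Kook and Vempala [2026] bound the spectral gap of the Gibbs sampler on convex bodies. Such samplers can be applied to the level sets of a convex unimodal density. The volumes of these sets can then be found by nested sampling [Skilling 2006] or its rigorous version [Huber and Schott 2014]. This takes about $\log^2B$ uniform points, each requiring a run of a Markov chain, and the result is approximate.

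We use several known ideas.

- Ratios of volumes are estimated by annealing [Lovász and Vempala 2006], in the form of annealed importance sampling [Neal 2001]. Running this procedure backwards appears in Grosse et al. [2015].
- Štefankovič et al. [2009] showed that a ratio $e^\Delta$ within a Gibbs family costs about $\Delta$ samples rather than $\Delta^2$; see also Harris and Kolmogorov [2020]. We apply this principle separately to pairs of level sets at every dyadic distance.
- Exactness comes from a Bernoulli factory [Nacu and Peres 2005; Huber 2016]. Lee et al. [2014] used such factories for perfect simulation.
- Our Markov chain makes multiplicative proposals, as in Dutta [2012]. Its analysis uses the map of Knothe [1957] in the manner of Gromov's proof of the isoperimetric inequality [Milman and Schechtman 1986]. Ascolani et al. [2024] applied that map to the Gibbs sampler, and Klartag [2013] proved related weighted Poincaré inequalities on the orthant.

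Rademacher and Vempala [2008] proved a nearly quadratic lower bound for computing the volume of a general convex body. Our lower bound uses a different construction, based on bodies with many random facets like those of Nazarov [2003].

## 3. OVERVIEW OF THE RESULTS

We work in the model of Devroye [1986]: real arithmetic and elementary functions are exact, and independent uniform variates are available. The density is seen only through its values. The symbols $c,C,C_0$ denote positive absolute constants; $c$ and $C$ may change from line to line.

THEOREM 1. *There is an algorithm that, for every $d$, $B$ and $f\in\mathcal F(d,B)$, returns a random vector with density exactly $f$. The expected number of evaluations of $f$ is at most*
$$C\,d\,(d+\log B)\log^C(d+\log B+2).$$
*The expected number of other operations is at most $Cd$ times this bound.*

THEOREM 2. *Let $\log B\ge C_0d$. Suppose that for every $f\in\mathcal F(d,B)$, the output of an algorithm is within total variation distance $1/4$ of $f$. Then for some $f\in\mathcal F(d,B)$, its expected number of evaluations is at least*
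$$\frac{c\,d\log B}{(\log\log B)^6}.$$

Thus, when $\log B\ge C_0d$, exactness costs at most logarithmic factors more than a crude approximation.

In Sections 4 to 6 we take $B=f(0)$ and put $L=\log B$ and $M=d+L+2$. The notation $\tilde O$ hides a fixed power of $\log M$. Table I lists the parts of the generator.

Table I. Parts of the Generator

| *Task* | *Evaluations* | *Section* |
|---|---|---|
| One round of a Markov chain | $\tilde O(d)$ | 4.1 |
| One volume ratio of size at most $e^\Delta$ | $\tilde O(d\Delta)$ | 4.2, 4.3 |
| Rough volumes of all level sets | $\tilde O(d(1+L))$ | 5 |
| One weighted point in one level set | $\tilde O(d^2)$ | 6.1 |

A constant expected number of tables and weighted points gives one exact variate.

## 4. BASIC TOOLS

A *corner* is a bounded convex set $K\subseteq[0,\infty)^d$ with nonempty interior such that $0\le y\le x$ and $x\in K$ imply $y\in K$. Its volume is written $|K|$, and its *intercepts* are $b_i=\sup\{t:te_i\in K\}$. Up to boundary points,
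$$\prod_i[0,b_i/d]\subseteq K\subseteq\prod_i[0,b_i].\tag{1}$$

### 4.1 A Markov Chain

Let $\pi$ be a density on $(0,\infty)^d$, known up to a constant. Put $\delta=1/(10d\log(10d))$.

> (algorithm step)
> generate $\sigma=-1,0,1$ with probabilities $1/4,1/2,1/4$
> generate i.i.d. exponential $E_1,\dots,E_d$, and $U$ uniform $[0,1]$
> $X'_i\leftarrow X_i\exp(\sigma\delta/E_i)$ for $1\le i\le d$
> if $U\pi(X)\prod_iX_i\le\pi(X')\prod_iX'_i$ then $X\leftarrow X'$

This is a lazy Metropolis chain in logarithmic coordinates. It is therefore reversible for $\pi$ and has nonnegative spectrum.

LEMMA 1. *Suppose that $\pi$ is proportional to a function between $h/e$ and $h$, where $h$ is a log-concave orthomonotone density. Then the spectral gap is at least $c/(d\log^2(2d))$.*

The proof is in Appendices A and B.

Fix $\varepsilon=M^{-C_*}$, where $C_*$ is a large absolute constant. A quantity is *negligible* if it is at most $\varepsilon$ times a power of $M$ that does not depend on $C_*$. We choose $C_*$ so that negligible quantities fit within all the margins below.

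A *round* consists of $\tilde O(d)$ steps, enough to contract mean-zero functions in $L^2(\pi)$ by the factor $\varepsilon$. If a round takes a measure $\nu$ of total mass $|\nu|$ to $\nu'$, then
$$\big\|\nu'-|\nu|\pi\big\|_1\le\varepsilon\,\|d\nu/d\pi\|_{L^2(\pi)}.\tag{2}$$

### 4.2 A Bridge Between Two Corners

Let $K'\subseteq K\subseteq sK'$ be corners with $\rho=|K'|/|K|\ge e^{-\Delta}$, where $\Delta\ge1$. Let $0<\eta\le1/100$, and assume that $s,\Delta,1/\eta\le M^{10}$. Put
$$a^*=4d/\eta,\qquad\alpha=\eta^3/(200\Delta).$$

For $x\in K$, let $H(x)$ be the least nonnegative multiple $h$ of $1/(2a^*)$ such that $x\in(1+h)K'$. Then $H\le s$, and $H$ vanishes exactly on $K'$. Bisection finds $H(x)$ with $\tilde O(1)$ membership tests.

Set $a_0=0$ and $a_j=(\alpha/s)(1+\alpha)^{j-1}$ for $j\ge1$. Let $n$ be the first index with $a_n\ge a^*$, so that $n=\tilde O(\Delta/\eta^3)$. Let $\pi_j$ be proportional to $e^{-a_jH}$ on $K$. The function $H$ exceeds the convex nondecreasing function $(\|x\|_{K'}-1)_+$ by at most $1/(2a^*)$, where $\|\cdot\|_{K'}$ is the gauge of $K'$. Since $a_n\le2a^*$, Lemma 1 applies to every $\pi_j$.

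> (algorithm bridge)
> start from $X_0$ uniform on $K$
> for $j=1$ to $n$, obtain $X_j$ from $X_{j-1}$ by a round for $\pi_j$
> $W\leftarrow I_{\{X_n\in K'\}}\exp\big(-\sum_{j<n}(a_{j+1}-a_j)H(X_j)\big)$
> return $(X_n,W)$

The *backward path* starts from $X_n^*$ uniform on $K'$. It obtains $X_{j-1}^*$ from $X_j^*$ by a round for $\pi_j$.

LEMMA 2. *For every measurable $\Psi\ge0$,*
$$\mathrm E\{W\,\Psi(X_0,\dots,X_n)\}=\rho\,\mathrm E\,\Psi(X_0^*,\dots,X_n^*).\tag{3}$$
*Moreover, $\mathrm P\{|\log(W/\rho)|\le\eta\}\ge1-\eta$.*

PROOF. Let $P_j$ be the kernel of a round for $\pi_j$. Reversibility states that
$$e^{-a_jH(x)}dx\,P_j(x,dy)=e^{-a_jH(y)}dy\,P_j(y,dx).$$
Applying this for $j=1,\dots,n$ in turn gives (3).

Define $\Lambda(a)=\log\big(|K|^{-1}\int_Ke^{-aH}\big)$. This function is convex, and on $[0,\infty)$ it decreases from $0$ to $\log\rho$. Integration by parts gives $\int_0^\infty a\Lambda''(a)\,da\le\Delta$. Put $h_j=a_{j+1}-a_j$ and
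$$\beta_j=\Lambda(a_j-h_j)+\Lambda(a_j+h_j)-2\Lambda(a_j).$$
For $j\ge1$ we have $h_j=\alpha a_j$, so
$$\beta_j\le2\alpha\int_{(1-\alpha)a_j}^{(1+\alpha)a_j}a\Lambda''(a)\,da.$$
Each $a$ lies in at most three of these intervals. Also $\beta_0\le\alpha$, because $\Lambda''\le s^2$. Hence $\sum_j\beta_j\le7\alpha\Delta$.

Let $Y_j=h_j(H-\pi_j(H))$. Then $\beta_j$ is the sum of the nonnegative numbers $\log\pi_j(e^{Y_j})$ and $\log\pi_j(e^{-Y_j})$. Using $y^2\le e^y+e^{-y}-2$ for the second statement below, we get
$$0\le\Lambda(a_{j+1})-\Lambda(a_j)+h_j\pi_j(H)\le\beta_j,\qquad\pi_j(Y_j^2)\le2\beta_j,\qquad\int\frac{\pi_j^2}{\pi_{j+1}}=e^{\beta_j}\le2.$$

By (2) and the last bound, the law of $X_j$ differs negligibly from $\pi_j$. The same argument, started from the measure $H\pi_i\le s\pi_i$, shows that $\mathrm E\{H(X_i)H(X_j)\}$ differs negligibly from $\pi_i(H)\pi_j(H)$ for $i<j$. Consequently
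$$\mathrm E\Big(\sum_{j<n}Y_j(X_j)\Big)^2\le15\alpha\Delta.$$
By Chebyshev's inequality, this sum exceeds $\eta/2$ in absolute value with probability at most $0.3\eta$.

Finally, $|\{H\le h\}|\le(1+h)^d|K'|$. Therefore
$$\rho\le e^{\Lambda(a_n)}\le\rho\int_0^\infty e^{-u}(1+u/a^*)^d\,du\le\frac{\rho}{1-\eta/4}.$$
It follows that $\pi_n(K')\ge1-\eta/4$, and that $-\sum_jh_j\pi_j(H)$ is within $\eta/3$ of $\log\rho$. Together these bounds prove the second claim. $\square$

### 4.3 Arbitrary Nested Pairs

The condition $K\subseteq sK'$ fails for small $s$ when $K'$ is very thin in some direction. A diagonal rescaling removes it.

LEMMA 3. *Let $K'\subseteq K$ be corners with $\rho=|K'|/|K|\ge e^{-\Delta}$, with $\Delta$ and $\eta$ as above. Suppose that their intercepts are known within a factor $2$. Given a uniform point in each, not necessarily independent, $\tilde O(d\Delta/\eta^3)$ membership tests yield $\log\rho$ within $2\eta$ with probability at least $1-2\eta$.*

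PROOF. Let $b_i$ and $b_i'$ be the intercepts. For a set $I$ of $k$ indices, let $v$ be the $(d-k)$-dimensional volume of the section of $K$ on which $x_i=0$ for all $i\in I$. The convex hull of this section and the points $b_ie_i$, $i\in I$, lies in the closure of $K$. Thus
$$|K|\ge\frac{(d-k)!}{d!}\,v\prod_{i\in I}b_i\ge v\prod_{i\in I}\frac{b_i}{d},\qquad|K'|\le v\prod_{i\in I}b_i'.$$
Hence $\prod_i\max(1,b_i/(db_i'))\le e^\Delta$.

The approximate intercepts allow us to choose a diagonal matrix $D$ with
$$\max\Big(1,\frac{b_i}{4db_i'}\Big)\le D_{ii}\le\max\Big(1,\frac{b_i}{db_i'}\Big).$$
The corner $Q=K\cap DK'$ contains $K'$, and $\det D\le e^\Delta$. Therefore $|Q|/|K|$ and $|Q|/|DK'|$ are both at least $e^{-\Delta}$.

The intercepts of $Q$ and of $DK'$ lie in $[b_i/(4d),b_i]$. By (1), both $K$ and $DK'$ are contained in $5d^2Q$. Apply Lemma 2 to the pairs $Q\subseteq K$ and $Q\subseteq DK'$, and use $|DK'|=|K'|\det D$. $\square$

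## 5. AN ADAPTIVE TABLE OF VOLUMES

Put $\gamma=1/(dB)$, and define on the cube
$$f_\gamma(x)=f\big((x_1-\gamma)_+,\dots,(x_d-\gamma)_+\big).$$
This function is orthomonotone and has convex upper level sets. It satisfies $f_\gamma\ge f$ and $\int f_\gamma\le1+d\gamma B=2$.

Let $K_0=[0,1]^d$, and let $K_l=\{f_\gamma\ge2^l\}$ for $1\le l\le\log_2B$. These are nested corners that contain $[0,\gamma]^d$. The function
$$F=\sum_l2^{l+1}I_{K_l}$$
satisfies $f\le F\le2+4f_\gamma$, and so $\int F\le10$.

LEMMA 4. *With $\tilde O(d(1+L))$ evaluations in the worst case, one can compute numbers $u_l\in[1/B,1]$ such that, with probability at least $0.9$,*
$$|K_l|\le u_l\le12|K_l|+4/B\quad\text{for all }l.\tag{4}$$

PROOF. *Interpolation.* Between $K_l$ and $K_{l+1}$, insert the corners
$$K_l\cap2^{t/d}K_{l+1},\qquad t=d\lceil\log_2(1/\gamma)\rceil,\dots,1,0.$$
This gives a sequence $A_0\supseteq\dots\supseteq A_N$ that contains every $K_l$, with $N$ polynomial in $M$. Since $2^{-1/d}A_j\subseteq A_{j+1}$, we have $p_j=|A_{j+1}|/|A_j|\ge1/2$.

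A membership test takes at most two evaluations. By bisection, $\tilde O(1)$ tests find the last $A_j$ that contains a given point. Similarly, $\tilde O(d)$ tests find the intercepts of any $A_j$ within a factor $2$. Put $R=\lceil2L\rceil+1$.

*Walkers.* A walker is a sequence $X_0,\dots,X_N$ with $X_0$ uniform on the cube. If $X_j\in A_{j+1}$, set $X_{j+1}=X_j$. Otherwise, apply rounds for the uniform density on $A_j$ until a round ends in $A_{j+1}$, and call that point $X_{j+1}$. If more than $400R$ rounds are needed in all, stop and set the remaining points equal to $(\gamma/2,\dots,\gamma/2)$. Indices at which the point does not move are skipped by bisection, so a walker costs $\tilde O(dR)$ evaluations.

Ignore the stopping rule for the moment, and suppose that $X_j$ is uniform on $A_j$. Compare the transition with ordinary rejection sampling, in which each round is replaced by a fresh uniform point. Under rejection sampling, the subprobability that enters the $r$th retry has density at most $2^{1-r}$ relative to the uniform law. By (2), the joint laws of $X_{j+1}$ and the number of retries under the two schemes differ by at most $2\varepsilon$.

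Rejection sampling returns a uniform point after $(1-p_j)/p_j\le2\log(1/p_j)$ retries on average. By induction, the law of every $X_j$ differs negligibly from uniform. Now truncate each retry count at $400R+1$ and apply Markov's inequality to their sum. If $|A_j|\ge5^{-R}$, the walker stops before index $j$ with probability at most $(2\log5)/400$ plus a negligible term. For every such $j$, the law of $X_j$ is therefore within $0.01$ of uniform on $A_j$.

*The ladder.* Run $C\log M$ independent walkers. Use Hoeffding's inequality and a union bound over pairs of indices. With probability at least $0.95$, for all $j\le k$ with $|A_j|\ge5^{-R}$, the fraction of walkers with $X_j\in A_k$ is within $0.05$ of $|A_k|/|A_j|$. Assume this event.

Let $j_0=0$. Let $j_{r+1}$ be the first $k$ such that at most half of the walkers have $X_{j_r}\in A_k$. Stop when $r=R$ or when there is no such $k$. We call the sets $A_{j_r}$ *rungs*. By induction, consecutive rungs have volume ratio between $1/5$ and $0.55$.

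The last rung that does not come after $K_l$ has volume between $|K_l|$ and $3|K_l|+1/B$. Indeed, either $K_l$ fills at least $0.45$ of that rung, or it is rung $R$, whose volume is at most $0.55^R\le1/B$.

*Dyadic pairs.* Run $C\log M$ new walkers, independent of the ladder. Consider every pair of rungs numbered $i2^t$ and $(i+1)2^t$. Apply Lemma 3 to this pair once for each new walker, with
$$\Delta=2^{t+1},\qquad\eta=\frac1{100(1+\log_2R)},$$
and take the median. For a fixed pair, the trials are independent and each succeeds with probability at least $0.96$. With probability at least $0.95$, all the medians are therefore accurate within $2\eta$.

For each $t$ there are at most $R/2^t$ pairs, each costing $\tilde O(d2^t)$. The total cost is $\tilde O(dR)$.

Each rung is joined to the cube by at most $1+\log_2R$ dyadic pairs. Multiplying the estimated ratios gives the volume of every rung within a factor $2$. Let $u_l$ be twice the estimate for the rung associated with $K_l$, truncated to $[1/B,1]$. If an estimate is undefined, put $u_l=1$. This proves (4). All step counts are bounded in advance, whether or not the estimates succeed. $\square$

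When (4) holds,
$$S\stackrel{\rm def}{=}\sum_l2^{l+1}u_l\le12\cdot10+16=136.\tag{5}$$

## 6. THE EXACT GENERATOR

The table may be wrong, and a bridge may return a weight far above its mean. We discard large weights and then correct for the mass that was discarded. The correction requires that the discarded fraction be small at every point $x$, and not merely on average.

### 6.1 Forward and Backward Experiments

For a level $l$, find by deterministic bisection numbers $t_i$ such that $t_ie_i\in K_l$ and the intercepts of $K_l$ are at most $2t_i$. Put
$$K'=(1+1/d)K_l,\qquad K=\prod_i[0,4t_i],\qquad J=\prod_i[0,t_i/d^2].$$
Then $K'\subseteq K\subseteq4dK'$ and $K_l+J\subseteq K'$. We use the bridge from $K$ to $K'$ with $\Delta=d\log(4d)$ and $\eta=1/100$. Since $K$ is a box, the starting point can be generated exactly.

> (algorithm forward)
> build a new table $(u_l)$, and choose $l$ with probability $2^{l+1}u_l/S$
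> obtain $(X_n,W)$ from the bridge; if $W=0$, return weight $0$
> obtain $X'$ from $X_n$ by $d$ rounds for the uniform density on $K'$
> $X\leftarrow X'-\zeta$, where $\zeta$ is uniform on $J$
> if $X\notin K_l$, return weight $0$
> return $X$ with weight $\Omega=S\cdot\dfrac{|K|W}{u_l}\cdot\dfrac{f(X)}{F(X)}$

> (algorithm backward, with input $x\in[0,1]^d$)
> build a new table $(u_l)$
> choose $l$ with probability $2^{l+1}I_{K_l}(x)/F(x)$
> $X'\leftarrow x+\zeta$, where $\zeta$ is uniform on $J$
> obtain $X_n$ from $X'$ by $d$ rounds for the uniform density on $K'$
> run the backward path from $X_n$, and compute $W$ from that path
> return $\Omega_x=S\cdot\dfrac{|K|W}{u_l}\cdot\dfrac{f(x)}{F(x)}$

Each experiment takes $\tilde O(d(d+L))$ evaluations in the worst case.

LEMMA 5. *For every measurable $\Psi\ge0$,*
$$\mathrm E\{\Omega\,\Psi(X,\Omega)\}=\int f(x)\,\mathrm E\,\Psi(x,\Omega_x)\,dx.\tag{6}$$
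*Furthermore, $p(x)\stackrel{\rm def}{=}\mathrm P\{\Omega_x>408\}\le1/4$ for every $x$.*

PROOF. Fix the table and $l$. By (3), weighting the forward path by $|K|W$ gives Lebesgue measure on $K'$ for $X_n$, followed by the backward kernels. The $d$ additional rounds are reversible for this measure, so they can be reversed as well.

The map $(X',\zeta)\mapsto(X,\zeta)$ preserves volume. When $X\in K_l$, every $\zeta\in J$ gives $X'\in K'$. The weighted measure restricted to $\{X\in K_l\}$ is therefore Lebesgue measure on $K_l$, followed by the backward experiment at level $l$.

The remaining factors of $\Omega$, multiplied by the probability of choosing $l$, equal $f(x)2^{l+1}/F(x)$. Summing over $l$ and averaging over the table gives (6).

Now fix $x$ and $l$ with $x\in K_l$. Relative to the uniform law on $K'$, the density of $x+\zeta$ is at most $(4d^2)^d$. Its $L^2$ norm is thus at most $(2d)^d$. After $d$ rounds, the distance from uniform is at most $(2d\varepsilon)^d\le0.01$.

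By Lemma 2, a backward path from a uniform point satisfies $|\log(W/\rho)|\le0.01$ with probability at least $0.99e^{-0.01}>0.98$. So with probability at least $0.87$, both (4) holds and
$$|K|W\le e^{0.01}|K'|\le3|K_l|.$$
On this event, (5) gives $\Omega_x\le408$. $\square$

### 6.2 The Rejection Algorithm

We use the following special case of the result of Huber [2016]; see also Nacu and Peres [2005]. *Given independent coins with unknown heads probability $p\le1/4$, one can generate a coin with heads probability exactly $2p$. The expected number of input coins is bounded by an absolute constant.*

A $p(x)$-coin is obtained by running algorithm backward and testing whether $\Omega_x>408$.

> (algorithm convex-unimodal)
> repeat
> &emsp;obtain $(X,\Omega)$ from algorithm forward
> &emsp;generate $U$ uniform $(0,1]$
> &emsp;generate $G$ with $\mathrm P\{G=k\}=2^{-k-1}$, $k\ge0$
> until $408U\le\Omega\le408$ and $G$ independent $2p(X)$-coins all show heads
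> return $X$

PROOF OF THEOREM 1. By (6), the points that pass the first test have subdensity $f(x)(1-p(x))/408$. The second test succeeds with probability
$$\sum_{k\ge0}2^{-k-1}(2p(x))^k=\frac1{2(1-p(x))}.$$
The accepted points therefore have subdensity $f/816$. The output has density $f$, and the expected number of iterations is $816$.

Each iteration uses one forward experiment and a bounded expected number of backward experiments. Each step of a chain and each membership test takes $O(d)$ other operations. $\square$

## 7. A LOWER BOUND

We prove Theorem 2. Let $L=\log B\ge C_0d$. Suppose that the algorithm makes at most $T$ evaluations on average for every $f\in\mathcal F(d,B)$. We may assume that $T\le dL$. Stop the algorithm if it attempts more than $20T$ evaluations, which happens with probability at most $0.05$.

Put $k=\lceil C_1\log L\rceil$ for a large constant $C_1$, and $\theta=44k^3/d$. We first assume that $\theta\le1/8$.

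### 7.1 Random Corners

For each $I\subseteq\{1,\dots,k\}$, define the *cap*
$$\Big\{x\in[0,1]^k:\sum_{i\in I}(x_i-1/2)>k/16\Big\}.$$
By Hoeffding's inequality, each cap has volume at most $e^{-k/128}$. The union of the caps is $\{\sum_i(x_i-1/2)_+>k/16\}$, which has volume at least $1-e^{-k/32}$.

Give each cap an independent exponential clock. Let $Q(p)$ be the cube with the caps whose clocks are at most $p$ removed. This is a corner that contains $[0,1/2]^k$. If $q(x)\le2^k$ is the number of caps that contain $x$, then
$$m(p)\stackrel{\rm def}{=}\mathrm E|Q(p)|=\int e^{-pq(x)}\,dx.$$
Let $D_I$ be the change in volume caused by switching the status of cap $I$. The Efron–Stein inequality gives
$$\mathrm{Var}|Q(p)|\le\sum_Ie^{-p}(1-e^{-p})\,\mathrm ED_I^2\le e^{-k/128}\int pq\,e^{-pq}\le e^{-k/128}.\tag{7}$$

We have $m(2^{-k-2})\ge3/4$ and $m(k)\le1/4$. By the mean value theorem in the variable $\log p$, some $p^*$ satisfies $-p^*m'(p^*)\ge1/(4k)$. Since $-m'$ is decreasing,
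$$-p\,m'(p)\ge\frac1{11k}\qquad\text{for }p^*/e\le p\le p^*.\tag{8}$$

Set
$$p_0=p^*e^{-1/4},\qquad p_1=p_0e^{-\theta},\qquad\tau=\frac1{4000dL},\qquad v_s=m(p_se^{-\tau})\quad(s=0,1).$$
By (8), $v_0\ge1/(44k)$ and $v_1-v_0\ge\theta/(11k)$. Let $n=\lfloor d/k\rfloor$ and $N=\lfloor L/d\rfloor-1\ge2$. Then
$$(v_1/v_0)^n\ge e^k\ge100N,\qquad v_1^n\ge100\cdot2^{-d}.\tag{9}$$

### 7.2 A Random Density

Choose $J$ uniformly from $\{0,\dots,N-1\}$. Level $J$ has type $s=1$, and all other levels have type $s=0$. Each level $l$ has its own independent clocks, and hence its own corners $Q_l(p)$.

By (7), (8) and Chebyshev's inequality, every level satisfies
$$|Q_l(p_s)|\le v_s\le|Q_l(p_se^{-2\tau})|,\tag{10}$$
except with probability $2N(11k/\tau)^2e^{-k/128}$. This is at most $0.01$ when $C_1$ is large.

When (10) holds, some Minkowski average $Q_l$ of the two corners in (10) has volume exactly $v_s$. Put $K_l=Q_l^n\times[0,1]^{d-nk}$ and
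$$f(x)=\frac1{(N-1)v_0^n+v_1^n}\sum_{l=0}^{N-1}2^{ld}\,I_{K_l}(2^lx).\tag{11}$$
The normalizing constant is not random, so it tells the algorithm nothing.

Since $[0,1/2]^d\subseteq K_l\subseteq[0,1]^d$, the corners $2^{-l}K_l$ are nested. Also $f(0)\le2^{(N+1)d}\le B$. Hence $f\in\mathcal F(d,B)$.

Call $\{2^{-l-1}<\max_ix_i\le2^{-l}\}$ *shell $l$*. An evaluation in shell $l<N$ reveals only whether $2^lx\in K_l$, and an evaluation elsewhere reveals nothing. By (9), shell $J$ has probability at least $0.98$ under $f$. The stopped algorithm thus returns a point of shell $J$ with probability at least $0.98-0.25-0.05=0.68$.

### 7.3 The Information in One Evaluation

Consider an *ideal oracle* that answers according to (11), with the same constant but with $Q_l(p_s)$ in place of $Q_l$. For a point $x$ in shell $l$, it lists the caps that contain at least one of the $n$ blocks of $2^lx$. It reveals their status in a fixed order and stops at the first removed cap, which we call a *witness*.

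Given the transcript, the clock of a witness is exponential conditioned to be at most $p_s$. It exceeds $p_se^{-2\tau}$ with probability at most $2\tau$. Except with probability $40T\tau\le0.01$, every witness is thus removed from $Q_l(p_se^{-2\tau})$ as well. If (10) also holds, the ideal answers then agree with the values of $f$. Against the ideal oracle, the output therefore lies in shell $J$ with probability at least $0.66$.

Let $P_j$ be the law of the transcript and output under the ideal oracle when $J=j$. Let $P_*$ be the corresponding law when all levels have type $0$, again with the same constant in (11).

Given the past, the unrevealed statuses are independent. The new information in one answer is a truncated geometric variable, which is a function of an exponential variable of rate $p_s$. The Kullback–Leibler divergence between exponential laws of rates $p_0$ and $p_1$ is $\theta+e^{-\theta}-1\le\theta^2/2$. If $T_j$ is the number of evaluations in shell $j$, the chain rule gives
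$$\mathrm{KL}(P_*\|P_j)\le\tfrac12\theta^2\,\mathrm E_*T_j.$$

The shells are disjoint, and $\sum_jT_j\le20T$. By the inequalities of Pinsker and Jensen,
$$0.66\le\frac1N\sum_jP_j\{\text{output in shell }j\}\le\frac1N+\sqrt{\frac{5\theta^2T}{N}}.$$
Since $N\ge2$, we obtain $T\ge cN/\theta^2\ge c\,dL/k^6$, as required.

### 7.4 Small Dimensions

If $\theta>1/8$, then $d\le C\log^3L$, and it suffices to prove that $T\ge cL/\log L$. Take $N=\lfloor L/\log(100L)\rfloor$ and $\lambda=(100N)^{1/d}$. For $J$ uniform on $\{0,\dots,N-1\}$, let $f$ be proportional to
$$\sum_{l=0}^{N-1}\lambda^{ld}\,I_{\{\max_ix_i\le r_l\}},\qquad r_J=\lambda^{-J},\quad r_l=\lambda^{-l-1}\ (l\ne J).$$
The integral of this sum does not depend on $J$, and it lies in $[1,1.01]$. Hence $f(0)\le(100N)^N\le B$.

The shell $\{\lambda^{-J-1}<\max_ix_i\le\lambda^{-J}\}$ has probability at least $0.98$. Outside this shell, $f$ agrees with a function that does not depend on $J$. Running the stopped algorithm on that function shows that its chance of querying or returning a point of the shell is at most $(20T+1)/N$. This must be at least $0.68$, which completes the proof. $\square$

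## 8. OTHER BOXES AND OTHER QUADRANTS

For a density on $\prod_i[0,s_i]$, scaling the coordinates gives Theorem 1 with $B=f(0)\prod_is_i$.

A convex unimodal density on $[-1,1]^d$ that is invariant under sign changes of its arguments is orthomonotone on each quadrant. It can be generated by applying Theorem 1 to $2^df$ on the first quadrant and attaching independent random signs. The bound on the cost is unchanged, with $B=2^df(0)$.

## SUMMARY AND FUTURE WORK

For convex unimodal orthomonotone densities on the cube, and $\log B\ge C_0d$, exact generation takes $d\log B$ evaluations up to logarithmic factors. The constants in our generator are large, and we have not implemented it.

Three questions remain open here.

1. Our bounds do not match when $\log B$ is much smaller than $d$.
2. The threshold in the rejection test uses the fact that $f$ integrates to one. Can the same cost be achieved for an unnormalized function?
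3. We do not determine the complexity for orthounimodal densities without sign symmetry, where the masses of the $2^d$ quadrants are unknown.

## APPENDIX A. A Variance Inequality

Let $X$ have a log-concave orthomonotone density $\pi=e^{-V}$, and let $E$ be an independent exponential variable. Let $Z^i$ be obtained from $X$ by replacing its $i$th coordinate with
$$\sup\{y:V(X_1,\dots,X_{i-1},y,X_{i+1},\dots,X_d)\le V(X)+E\}.$$
Given the other coordinates and the level $V(X)+E$, the variable $X_i$ is uniform on $(0,Z_i^i)$. Hence $\log(Z_i^i/X_i)$ is exponential and independent of $Z^i$.

LEMMA 6. *For every bounded continuous $G$ on $(0,\infty)^d$,*
$$\mathrm{Var}\,G(X)\le\sum_{i=1}^d\mathrm E\big(G(X)-G(Z^i)\big)^2.$$

PROOF. Assume first that $V$ is smooth, with all first partial derivatives between two positive constants. Let $g$ be continuous and between two positive constants, with $\mathrm Eg(X)=1$.

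Let $T$ be the Knothe map from $g\pi$ to $\pi$, obtained by matching successive conditional distribution functions. Each $T_i$ is nonnegative, and it is increasing and continuously differentiable in $x_i$. Moreover, $g\pi=(\pi\circ T)\prod_i\partial_iT_i$. By convexity of $V$,
$$\log g=V-V\circ T+\sum_i\log\partial_iT_i\le\sum_i\big[(x_i-T_i)\,\partial_iV+\log\partial_iT_i\big].\tag{12}$$

Given $X=x$, the point $Z^i$ has density $\pi(z)\partial_iV(z)/\pi(x)$ on the ray from $x$ in direction $e_i$. For $w\ge0$, Fubini's theorem gives
$$\mathrm E\{w(X)g(Z^i)\}=\int g(z)\pi(z)\,\partial_iV(z)\int_0^{z_i}w(z_1,\dots,y,\dots,z_d)\,dy\,dz.$$
Taking $w=1$ and then $w=\partial_iT_i$, we obtain
$$\int g\pi\,x_i\,\partial_iV=\mathrm Eg(Z^i),\qquad\int g\pi\,T_i\,\partial_iV\ge\mathrm E\{\partial_iT_i(X)\,g(Z^i)\}.$$
Both integrals are finite, since $\partial_iV$ is bounded and $\pi$ has a finite mean.

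Integrate (12) against $g\pi$. Then use $a\log t-bt\le a\log(a/b)-a$ with $a=g(X)$, $b=g(Z^i)$ and $t=\partial_iT_i(X)$. This yields
$$\mathrm E\{g(X)\log g(X)\}\le\sum_i\mathrm E\Big\{g(X)\log\frac{g(X)}{g(Z^i)}-g(X)+g(Z^i)\Big\}.$$
Put $g=1+t(G-\mathrm EG(X))$, divide by $t^2/2$, and let $t\to0$. The lemma follows in the smooth case.

In general, we may modify $\pi$ on a null set so that $V$ is lower semicontinuous on the closed quadrant. Extend $V$ to $\mathbb R^d$ by $V(x)=V(x_+)$. It is then the supremum of affine functions $\ell_1,\ell_2,\dots$ with nonnegative slopes. Since a log-concave density decays exponentially, we can take all slopes of $\ell_1$ to be positive. The functions
$$V_k(x)=\frac1k\log\sum_{j\le k}e^{k\ell_j(x)}+\frac1k\sum_ix_i$$
are of the smooth type. They converge pointwise to $V$, and they dominate $\ell_1$ on the quadrant. The corresponding densities therefore converge to $\pi$ in $L^1$.

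Fix $x$ in the interior of $\{V<\infty\}$ and a value $E>0$. Along the ray from $x$, convexity gives $V<V(x)+E$ before $Z^i$, and $V>V(x)+E$ after $Z^i$. The points $Z^i$ defined by $V_k$ thus converge to the one defined by $V$. Bounded convergence completes the proof. $\square$

## APPENDIX B. Proof of Lemma 1

Multiplying a density by a function between $1/e$ and $1$ reduces the gap of a Metropolis chain by a factor of at most $e$. We may therefore assume that $\pi$ is log-concave and orthomonotone.

We work with $Y=\log X$, whose density is $p(y)=\pi(e^y)e^{\sum_iy_i}$. For $\xi\ge0$, orthomonotonicity gives $p(y-\xi)\ge p(y)e^{-\sum_i\xi_i}$. Let $\omega=\mathrm Ee^{-\delta/E_1}$. Then $1-\omega\le\delta(2+\log(1/\delta))\le0.3/d$, so $\omega^d\ge0.7$. Let $\xi_1,\dots,\xi_d$ be i.i.d., independent of $Y$, with density
$$\kappa(t)=\omega^{-1}\delta\,t^{-2}e^{-\delta/t-t},\qquad t>0.$$
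The Dirichlet form of a bounded function $g$ is at least $\omega^dD/4$, where
$$D=\mathrm E\big(g(Y)-g(Y-\xi)\big)^2.$$
It suffices to show that $\mathrm{Var}\,g(Y)\le C\delta^{-1}\log(1/\delta)\,D$.

*Reduction to a line.* The function $G(y)=\mathrm Eg(y-\xi)$ is bounded and continuous, and $\mathrm E(g(Y)-G(Y))^2\le D$. Given $Y$, the variables $\mathrm E\{g(Y-\xi)\mid Y,\xi_i\}-G(Y)$ are the projections of $g(Y-\xi)-G(Y)$ on mutually orthogonal subspaces. Their second moments $D_i$ therefore satisfy $\sum_iD_i\le D$. By Lemma 6, it remains to prove that
$$\mathrm E\big(G(Y)-G(\log Z^i)\big)^2\le C\delta^{-1}\log(1/\delta)\,D_i.$$

Condition on $\log Z^i=z$. Then $Y=z-Se_i$, where $S$ is exponential. Define
$$\psi(t)=\mathrm Eg\Big(z-te_i-\sum_{j\ne i}\xi_je_j\Big),\qquad a(s)=\mathrm E\psi(s+\xi_i)=G(z-se_i).$$
The conditional contribution to $D_i$ is
$$Q=\iint_{0<s<t}e^{-s}\kappa(t-s)\big(\psi(t)-a(s)\big)^2\,ds\,dt.$$
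We must show that
$$\mathrm E\big(a(S)-a(0)\big)^2\le C\delta^{-1}\log(1/\delta)\,Q.\tag{13}$$

*Chaining.* Put $t_0=0$, $t_1=\delta$, and $t_{k+1}=t_k+\min(t_k,1)$ for $k\ge1$. Let $I_k=[t_k,t_{k+1}]$ have length $r_k$. Let $w_k$ be the average of $\psi$ on $I_{k+3}$, and let $q_k$ be the average of $(a-w_k)^2$ on $I_k\cup I_{k+1}$.

The rectangles $(I_k\cup I_{k+1})\times I_{k+3}$ do not overlap. On the $k$th rectangle, $e^{-s}\kappa(t-s)\ge c\delta e^{-t_k}/r_k^2$. Jensen's inequality gives
$$\sum_ke^{-t_k}q_k\le CQ/\delta.\tag{14}$$

Comparison on $I_{k+1}$ shows that $|w_k-w_{k+1}|\le C(\sqrt{q_k}+\sqrt{q_{k+1}})$. By the Cauchy–Schwarz inequality, the average of $(a-w_0)^2$ on $I_k$ is therefore at most
$$C\Big(\sum_{j\le k}\sqrt{q_j}\Big)^2\le C\log(1/\delta)\,e^{t_k/2}\sum_{j\le k}e^{-t_j/2}q_j.$$
Multiply by $r_ke^{-t_k}$ and sum over $k$. Since $\sum_{k\ge j}r_ke^{-t_k/2}\le Ce^{-t_j/2}$, inequality (14) yields
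$$\mathrm E\big(a(S)-w_0\big)^2\le C\delta^{-1}\log(1/\delta)\,Q.$$

*The endpoint.* We have $\kappa'/\kappa=\delta/t^2-2/t-1$, so $\int\kappa'^2/\kappa\le C/\delta^2$. Also
$$a'(s)=-\int\big(\psi(s+t)-a(s)\big)\kappa'(t)\,dt.$$
The Cauchy–Schwarz inequality gives $\int_0^\delta a'(s)^2\,ds\le CQ/\delta^2$. Hence $(a(s)-a(0))^2\le CQ/\delta$ on $I_0$. Since $q_0\le CQ/\delta$, it follows that $(a(0)-w_0)^2\le CQ/\delta$. This proves (13). $\square$
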